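\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbf N}
\newcommand{\Z}{\mathbf Z}
\newcommand{\R}{\mathbf R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Oi}{O(K^{-\infty})}

\begin{document}

\title{On the exact controllability of linear quantum systems\\ by on--off controls and smooth potentials in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Schr\"odinger equation on a compact connected Riemannian manifold of any dimension, controlled by switching one potential $W$ on and off. For every free Hamiltonian $-\Delta+V$ with $V$ smooth, we construct a dense set of $C^\infty$ potentials $W$ (flat at the boundary, if there is one) for which any two normalized finite combinations of eigenstates are joined exactly, in finite time, by a measurable control with values in $\{0,1\}$. The same holds for any prescribed $\sigma$-compact set of smooth normalized states, which is optimal by the Ball--Marsden--Slemrod obstruction. For a dense set of $C^m$ potentials we obtain exact controllability in a Sobolev space of high order. The results cover equations with a polarizability term.
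\end{abstract}

\section{Introduction}

\subsection{Exact control of linear quantum systems}

The state $\psi$ of a closed quantum system driven by a real control $u$ evolves in a Hilbert space $\Hc$ according to
\begin{equation}\label{eq:LS}\tag{LS}
\partial_t\psi=-iH(u)\psi,\qquad \psi(0)=\psi_0,
\end{equation}
where $H(u)$ is self-adjoint. We study the case where $u$ takes only the values $0$ and $1$, $H(0)$ is a Schr\"odinger operator, and $H(1)-H(0)$ is the multiplication by a real function $W$. We ask whether a given target can be reached exactly.

By~\cite{BMS}, the attainable set is contained in a countable union of compact sets, so one cannot reach the whole unit sphere. Much of the theory therefore deals with approximate controllability, see for instance~\cite{Ner10,BCCS,BCS,BP}. A stronger notion, coming from fluid mechanics~\cite{AS}, is exact controllability in projections. It was proved for bilinear systems in~\cite{CS} under the Lie--Galerkin condition. Boussa\"id, Caponigro and Chambrion~\cite{BCC} extended it to~\eqref{eq:LS} with controls in $\{0,1\}$. Given two normalized finite combinations of eigenstates, they match exactly the first $N$ coordinates of the target, provided that these coordinates do not carry all its mass. The excluded case is precisely that of an exact transfer.

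Exact transfers are known on an interval~\cite{Bea05,BL,Ner10,MN}, for radial data on a disc~\cite{Moy}, and, with several controls, for one-dimensional nonlinear equations~\cite{Ner26,BDR}. These results rest on the controllability of a linearized system. In dimension three the eigenvalues are too dense for this approach: the linearization at the ground state is not even spectrally controllable~\cite{BCKL}. On boxes of any dimension, Nersesyan and Nersisyan~\cite{NN} obtain local exact controllability in infinite time, and they suggest that it fails in finite time.

In this paper we remove the projection, in every dimension, for a dense set of smooth potentials $W$. The manifold and the smooth potential in $H(0)$ are arbitrary. The control still takes only the values $0$ and $1$, but it is measurable instead of piecewise constant. We also determine exactly which sets of smooth states can be controlled by some smooth potential.

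The potential is a sum of layers. The layer of frequency $K$ is an array of small gratings, each with its own wave number $k_j\approx K$. A control oscillating at a frequency close to $k_j^2$ creates, at second order, a potential localized on the $j$-th grating, whose sign is that of the detuning. One scalar control thus acts as a large number of independent ones.

The main difficulty comes from smoothness. The amplitude of the layers must decay faster than any power of $K$. The same oscillation also acts on the coarser layers, through the bracket $[W,[W,H(0)]]$ responsible for quadratic obstructions~\cite{BM,BMP}, and this effect is only polynomially small. It is therefore much larger than the useful one. We overcome this by superposing the oscillation on a weak periodic \emph{carrier}, inserted one step in advance. A small deformation of the carrier restores all iterated integrals of the control up to a high order. The oscillation is then invisible to the coarser layers, up to a negligible error, and is felt only by the gratings. Each layer corrects the error left by the previous one, and further oscillations push the values of the control to $0$ and $1$.

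Several ingredients have antecedents. Beauchard, Marbach and Perrin~\cite{BMP} use the changes of sign of the quadratic response between resonances to recover one lost direction in dimension one. Highly oscillatory controls are a classical tool~\cite{SL}. The carrier is in the spirit of normal reachability~\cite{Sus} and of the return method~\cite{Cor}, and the iteration is of Nash type~\cite{Nash}.

Section~\ref{sec:bil} analyzes one layer. The main results are proved in Section~\ref{sec:proof} and applied to systems with a polarizability term in Section~\ref{sec:pol}.

\subsection{Framework and propagators}

Let $M$ be a smooth compact connected Riemannian manifold of dimension $d\ge1$, possibly with smooth boundary, and let $\Hc=L^2(M,\mathbf C)$. Throughout the paper
\[
H(0)=-\Delta+V,\qquad H(1)=H(0)+W,
\]
with Dirichlet conditions, where $V\in C^\infty(M,\R)$ is arbitrary and $W$ is real and bounded. For $u\in\{0,1\}$ we have $H(u)=H(0)+uW$, whatever the dependence of $H$ on other values of $u$. For every real $u\in L^1_{\rm loc}$, the Dyson series defines the unitary propagator $\Upsilon^u_{t,s}$ of $H(0)+u(t)W$.

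\begin{definition}
System~\eqref{eq:LS} is \emph{exactly controllable} in a set $\Kc$ of unit vectors if, for all $\psi_0,\psi_1\in\Kc$, there exist $T>0$ and a measurable $u:[0,T]\to\{0,1\}$ such that $\Upsilon^u_{T,0}\psi_0=\psi_1$.
\end{definition}

\subsection{Notation}

Let $\lambda_1$ be the lowest eigenvalue of $H(0)$, let $\phi>0$ be the normalized ground state, and set $H=H(0)-\lambda_1$. Until the last lines of Section~\ref{sec:proof} we replace $H(0)$ by $H$, which changes the propagators by a phase. We write
\[
P_\lambda=\mathbf 1_{[0,\lambda]}(H),\qquad \Hc^k=D(H^k),\qquad \|\psi\|_k=\|(1+H)^k\psi\|,
\]
and $\Hc^\infty$ is the Fr\'echet space $\bigcap_k\Hc^k$. For $m\in\N\cup\{\infty\}$, $C^m_0$ is the closure in $C^m(M,\R)$ of the smooth functions with compact support in the interior of $M$. If $\partial M=\emptyset$, then $C^m_0=C^m(M,\R)$ and $\Hc^k$ is the Sobolev space of order $2k$.

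For $u$ supported in $[t_0,t_1]$, the operator
$S_W(u)=e^{it_1H}\Upsilon^u_{t_1,t_0}e^{-it_0H}$
does not depend on $t_0,t_1$. Duhamel's formula gives
\begin{equation}\label{eq:lip}
\|S_W(u)-S_{W'}(u')\|\le\int\|uW-u'W'\|_\infty\,dt,\qquad
\|D^kS_W(u)[v_1,\dots,v_k]\|\le\|W\|_\infty^k\prod_i\|v_i\|_{L^1}.
\end{equation}
By elliptic regularity, $\|(1+H/\mu)^k\psi\|$ is equivalent on $\Hc^k$ to $\sum_{l\le2k}\mu^{-l/2}\|\nabla^l\psi\|$, uniformly in $\mu\ge1$. Hence, if $W\in C_0^\infty$ and $\|W\|_{C^l}\le C_l\mu^{l/2}$ for all $l$, the multiplication by $W$ is bounded for these norms uniformly in $\mu$. By Gronwall's lemma, for bounded $u$ and $|t-s|$,
\begin{equation}\label{eq:energy}
\|(1+H/\mu)^k\Upsilon^u_{t,s}\psi\|\le C_k'\|(1+H/\mu)^k\psi\|.
\end{equation}

For a smooth function of time we set
\[
[u]_\lambda=\sup_{j\ge0}\frac{\|u^{(j)}\|_\infty}{j!^2\lambda^j},\qquad\text{so that}\qquad [uv]_\lambda\le3[u]_\lambda[v]_\lambda .
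\]
We denote by $\Dc$ the space of real compactly supported functions with $[u]_\lambda<\infty$ for all $\lambda>0$. It is stable under differentiation and contains the Gevrey test functions of order $3/2$. We fix an even $\beta\in\Dc$, supported in $(-1,1)$, with $\beta\ge0$ and $\int\beta=1$.

\subsection{Main results}

\begin{theorem}\label{thm:smooth}
Let $\Kc\subset\Hc^\infty$ be a set of unit vectors. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Kc$ is contained in a countable union of compact subsets of $\Hc^\infty$.
\item[(b)] System~\eqref{eq:LS} is exactly controllable in $\Kc$ for every $W$ in a dense subset of $C_0^\infty$.
\item[(c)] System~\eqref{eq:LS} is exactly controllable in $\Kc$ for some $W\in C_0^\infty$.
\end{enumerate}
\end{theorem}

Condition (a) holds for the normalized finite combinations of eigenstates of $H(0)$, which are the states considered in~\cite{BCC}. It also holds for the unit vectors of the union of all the Gevrey classes $D(e^{H^\sigma})$, $\sigma>0$.

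\begin{theorem}\label{thm:sob}
For every integer $m\ge1$ there exists $n$, depending only on $m$ and $d$, such that~\eqref{eq:LS} is exactly controllable in $\{\psi\in\Hc^n:\|\psi\|=1\}$ for every $W$ in a dense subset of $C_0^m$.
\end{theorem}

The implication (b)$\Rightarrow$(c) is trivial, and (c)$\Rightarrow$(a) is the obstruction of~\cite{BMS}. Indeed, by~\eqref{eq:energy}, the states attainable from a smooth state in bounded time are bounded in every $\Hc^k$, hence relatively compact in $\Hc^\infty$. We have to prove (a)$\Rightarrow$(b) and Theorem~\ref{thm:sob}.

\begin{remark}
Both theorems would be false for piecewise constant controls. Let $(\phi_j)$ be an orthonormal eigenbasis with $\phi_1=\phi$. The states $(1-\|x\|^2)^{1/2}\phi+x$, with $x=\sum_{j\ge2}x_j\phi_j$ and $x_j\in[0,2^{-j}]$, form a compact subset of $\Hc^\infty$. The set attainable from $\phi$ with a given number of switchings is a finite union of locally Lipschitz images of finite-dimensional sets. It is therefore negligible for the product probability measure on this cube.
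\end{remark}

\section{The bilinear equation with oscillating controls}\label{sec:bil}

In this section the controls are smooth. The two values will appear in the limit.

\subsection{Smooth controls transfer little energy}

The following estimate, unlike~\eqref{eq:energy}, involves no derivative of $W$.

\begin{lemma}\label{lem:time}
There are universal constants $\mathsf m_k\ge1$ with the following property. Let $u:\R\to\R$ be smooth, with $u'$ supported in $(t_0,t_1)$ and $\|W\|_\infty\|u^{(j)}\|_{L^1}\le j!^2\lambda^j$ for all $j\ge1$. Set $H_i=H+u(t_i)W$ and $\Upsilon=\Upsilon^u_{t_1,t_0}$. Then
\[
\|(\lambda+|H_1|)^k\Upsilon\psi\|\le\mathsf m_k\|(\lambda+|H_0|)^k\psi\|,\qquad k\in\N .
\]
The same holds for $\Upsilon^{-1}$, with $H_0$ and $H_1$ exchanged.
\end{lemma}

\begin{proof}
For small $s$, the propagator on $[t_0,t_1]$ of $u(\cdot-s)$ is $\Upsilon(s)=e^{isH_1}\Upsilon e^{-isH_0}$. By~\eqref{eq:lip} and the chain rule, $\|\Upsilon^{(j)}(s)\|\le C_j\lambda^j$ with $C_j$ universal. Now differentiate $k$ times at $s=0$ the identity $e^{isH_1}\Upsilon\psi=\Upsilon(s)e^{isH_0}\psi$. For $\Upsilon^{-1}$, use $\Upsilon(s)^*$.
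\end{proof}

\subsection{Arrays of gratings}

For the rest of this section we fix a sequence $(\mathsf w_k)_{k\ge0}$, an integer $\alpha\ge2$ and a time $T\ge2$. The large parameter is an even integer $F$. We set
\begin{gather*}
L=F^4,\qquad K=L^{1000d},\qquad \delta=K^{5/4},\qquad \epsilon=K^{-2\alpha}/\delta,\\
r=\epsilon K^{-1/8},\qquad a=K^{-1/20},\qquad \tau=2\pi F^{-1/2}.
\end{gather*}
Here $1/L$ is the size of a grating, $\delta$ the detuning, $\epsilon$ the size of the second-order effect, and $r$ the size of the errors that the layer can correct. The carrier has amplitude $a$ and period $\tau$. We also use the integers
\[
R=32000\,d\,\alpha(2\alpha+4)+1,\qquad n=n(\alpha)=16000\,dR,\qquad\text{so that}\quad F^{-n/4}=K^{-R}.
\]
In this section $W$ denotes a \emph{coarse} potential, which means that
\[
W\in C_0^\infty,\qquad \|W\|_{C^k}\le\mathsf w_kF^{k/8}\quad\text{for all }k\ge0 .
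\]
All statements are for $F$ large. Constants and thresholds may depend on $M$, $V$, $(\mathsf w_k)$, $\alpha$, $T$ and on the constants in the hypotheses. They are uniform in $F$, $W$, the controls and the states. The symbol $\Oi$ means $O(K^{-k})$ for every $k$.

Choose a maximal $2/L$-separated set $x_1,\dots,x_N$ among the points at distance at least $2/L$ from $\partial M$. Then $N\le CL^d$, the balls $B_j=B(x_j,1/L)$ are disjoint, and every point of $M$ is within $C/L$ of one of them. Let $g_j=g(L\operatorname{dist}(\cdot,x_j))$, where $g$ is a fixed smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$.

View $M$ as a domain in a closed Riemannian manifold, and let $\vartheta_j$ be the distance to a point lying at half the injectivity radius from $x_j$. On $B_j$ we have $|\nabla\vartheta_j|=1$, and each derivative of $\vartheta_j$ is uniformly bounded. With $\theta=1/\sqrt2$, define
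\[
\omega_j=K^2+jK^{3/2},\qquad k_j=(\omega_j+\theta\delta)^{1/2},\qquad
G=2K^{-\alpha}\sum_{j=1}^Ng_j\cos(k_j\vartheta_j).
\]
Then $\omega_j\in2\delta\Z$, $K^2\le k_j^2\le2K^2$, and
\begin{equation}\label{eq:G}
\|G\|_{C^k}\le\mathsf g_kK^{k-\alpha},
\end{equation}
where $\mathsf g_k$ depends only on $M$ and $k$.

\begin{lemma}\label{lem:sample}
For every real $f\in\Ran P_L$ there is $c\in\R^N$ such that $P_L\sum_jc_jg_j^2\phi=f$ and $|c|\le CL^{d+1}\|f\|$.
\end{lemma}

\begin{proof}
By duality it suffices to show that $\max_j|\int g_j^2\phi f|\ge C^{-1}L^{-d-1}\|f\|$ for real $f\in\Ran P_L$. Sobolev's embedding gives $\|f\|_{C^k}\le C_kL^{k/2+d}\|f\|_\infty$. Interpolating with $k=4d$, we get $\|\nabla f\|_\infty\le CL^{3/4}\|f\|_\infty$. Hence $f$ has constant sign and $|f|\ge\|f\|_\infty/2$ on a ball $B_j$ near a maximum point of $|f|$. On this ball $\phi\ge1/(CL)$, by Hopf's lemma if $\partial M\neq\emptyset$. The claim follows.
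\end{proof}

\subsection{Second-order averaging}

A \emph{modulated control of bandwidth $\lambda\in[1,L]$} is a function given in the form
\[
u(t)=\sum_{\nu\in\delta\Z}u_\nu(t)e^{-i\nu t},\qquad u_{-\nu}=\overline{u_\nu},\qquad\sum_\nu[u_\nu]_\lambda\le C,
\]
where the $u_\nu$ are supported in a common compact subset of $(-T,0)$. Its phase shifts and its \emph{effective potential} are
\[
u^\sigma(t)=\sum_\nu u_\nu(t)e^{-i\nu(t+\sigma)},\qquad
q_u(t,x)=2K^{-2\alpha}\sum_jg_j(x)^2\sum_\nu\frac{|u_\nu(t)|^2}{\nu-k_j^2}.
\]
The first-order effect of an additional potential $q(t,x)$ on $S_W(v)$ is
\[
Z(v,q)=-i\int S_W(v\mathbf 1_{(t,\infty)})\,e^{itH}q(t)e^{-itH}\,S_W(v\mathbf 1_{(-\infty,t)})\,dt .
\]

\begin{proposition}\label{prop:avg}
Let $u$ be a modulated control of bandwidth $\lambda$, and let $\psi\in\Ran P_L$ with $\|\psi\|\le1$.
\begin{enumerate}
\item[(i)] For $S=S_W$ and for $S=S_{W+G}$, $S(u^\sigma)\psi=S(u)\psi+\Oi$ uniformly in $\sigma$.
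\item[(ii)] $S_{W+G}(u)\psi-S_W(u)\psi=Z(u_0,q_u)\psi+O(\epsilon K^{-1/5})$.
\item[(iii)] If $u_\nu=0$ for $0<|\nu|<\Omega$, then $S_W(u)\psi=S_W(u_0)\psi+O(1/\Omega)+\Oi$.
\item[(iv)] For every fixed $\eta>0$, $(1-P_{\lambda K^\eta})S_{W+G}(u)^{\pm1}P_\lambda=\Oi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a large integer $J$, and let $\Theta=k_j\vartheta_j$ on $B_j$. We look for approximate solutions on $[-T,0]$ of the form
\[
\Psi_A=\sum_{\nu\in\delta\Z}\sum_{m\in\Z}A_{\nu,m}(t,x)\,e^{-i\nu(t+\sigma)+im\Theta(x)} .
\]
Here $A_{\nu,m}$ is smooth with values in $\Hc^\infty$, and it is supported in $\bigcup_j\operatorname{supp}g_j$ if $m\ne0$. Only indices $|m|\le J+1$ will occur. Set
\[
|A|_k=\sum_{\nu,m}\ \sum_{j+l\le k}\ \sup_t\|(1+H/L^2)^l(L^{-2}\partial_t)^jA_{\nu,m}(t)\| .
\]
We say that an operator $\mathcal X$ has \emph{size} $\varkappa$ if there is $k_0$ such that $|\mathcal XA|_k\le C_k\varkappa|A|_{k+k_0}$ for all $k$. Sizes multiply under composition.

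\emph{The equation on arrays.} A direct computation gives
\[
\big(i\partial_t-H-u^\sigma(W+G)\big)\Psi_A=\Psi_{(\mathcal L-\mathcal N)A},\qquad
\mathcal N=\mathcal T+\mathcal M,\quad \mathcal M=\mathcal M_0+\mathcal M_1,
\]
where
\begin{align*}
(\mathcal LA)_{\nu,m}&=(\nu-m^2|\nabla\Theta|^2)A_{\nu,m},\\
(\mathcal TA)_{\nu,m}&=\big(H-i\partial_t-im(2\nabla\Theta\cdot\nabla+\Delta\Theta)\big)A_{\nu,m},\\
(\mathcal M_0A)_{\nu,m}&=W\sum_{\nu'}u_{\nu'}A_{\nu-\nu',m},\\
(\mathcal M_1A)_{\nu,m}&=K^{-\alpha}\Big(\sum_jg_j\Big)\sum_{\nu'}u_{\nu'}\,(A_{\nu-\nu',m-1}+A_{\nu-\nu',m+1}).
\end{align*}
None of these operators depends on $\sigma$. The sizes of $\mathcal T$, $\mathcal M_0$, $\mathcal M_1$ are $KL$, $1$, $K^{-\alpha}$.

On $B_j$ we have $|\nabla\Theta|^2=k_j^2\in\delta(\Z+\theta)$. Since $\theta$ is irrational and $m$ is bounded, $|\nu-m^2k_j^2|\ge\delta/C_J$ unless $(\nu,m)=(0,0)$. Let $\mathcal R$ be the inverse of $\mathcal L$ on the components $(\nu,m)\neq(0,0)$, and zero on the component $(0,0)$. Then $\mathcal R$ has size $1/\delta$. Hence $\mathcal{RN}$ and $\mathcal{NR}$ have size $KL/\delta\le K^{-1/5}$.

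\emph{Elimination of the oscillating components.} Let $\mathcal Ey$ be the array whose only nonzero entry is $y$, in position $(0,0)$, and let $\mathcal E^*A=A_{0,0}$. Note that $\mathcal{RTE}=0$ and $\mathcal E^*\mathcal{TR}=0$. For $A=\sum_{p=0}^J(\mathcal{RN})^p\mathcal Ey$ we obtain
\begin{equation}\label{eq:res}
(\mathcal L-\mathcal N)A=\mathcal E\,(i\partial_t-H-u_0W-\mathcal G)y-(1-\mathcal{EE}^*)\mathcal N(\mathcal{RN})^J\mathcal Ey,
\end{equation}
where
\[
\mathcal G=\sum_{p=1}^J\mathcal E^*\mathcal{MR}(\mathcal{NR})^{p-1}\mathcal{ME}.
\]
The operator $\mathcal G$ has size $1/\delta$. Expand the products and write $\mathcal G=\mathcal G_0+\mathcal G_1$, where $\mathcal G_0$ collects the terms without $\mathcal M_1$. Thus $\mathcal G_0$ is the operator obtained when $G$ is absent. Only $\mathcal M_1$ changes the index $m$, so every nonzero term of $\mathcal G_1$ contains $\mathcal M_1$ at least twice. The term with $p=1$ is the multiplication by $q_u$, which has size $\epsilon$. The remaining part $\mathcal G_1-q_u$ has size $\epsilon K^{-1/5}$.

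\emph{The slow equation.} Let $y_0$ solve $(i\partial_t-H-u_0W)y_0=0$ with $y_0(-T)=e^{iTH}\psi$. Let $\mathcal If$ solve the same equation with right-hand side $f$ and zero initial value. By~\eqref{eq:energy} with $\mu=L^2$, and by the equation itself for the time derivatives, $|y_0|_k\le C_k$ and $\mathcal I$ has size $1$. Take
\[
y=\sum_{p=0}^J(\mathcal{IG})^py_0 .
\]
Then the right-hand side of~\eqref{eq:res} is $O(K^{2-J/5})$ in the norm $|\cdot|_0$. Near $t=-T$ and $t=0$ we have $A=\mathcal Ey$, because the $u_\nu$ vanish there. By unitarity,
\[
S_{W+G}(u^\sigma)\psi=y(0)+O(K^{2-J/5}).
\]
In the same way $S_W(u^\sigma)\psi=\tilde y(0)+O(K^{2-J/5})$, with $\tilde y=\sum_{p=0}^J(\mathcal{IG}_0)^py_0$.

Since $y$ and $\tilde y$ do not depend on $\sigma$ and $J$ is arbitrary, (i) follows. We have $y-\tilde y=\mathcal I(q_uy_0)+O(\epsilon K^{-1/5})+O(\epsilon/\delta)$, which gives (ii) for $J$ large. Under the hypothesis of (iii), $\mathcal{RM}_0\mathcal E$ has size $1/\Omega$. So has $\mathcal G_0$, and (iii) follows.

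For (iv), let $\bar S$ be the mean of $S_{W+G}(u^\sigma)$ over $\sigma\in[0,2\pi/\delta]$. Then $e^{isH}\bar Se^{-isH}$ is the same mean with $u_\nu$ replaced by $u_\nu(\cdot-s)$, since the translation of the exponentials is absorbed by $\sigma$. The proof of Lemma~\ref{lem:time} gives $\|(\lambda+H)^k\bar SP_\lambda\|\le C_k\lambda^k$ for all $k$. Together with (i), this proves (iv) for $S_{W+G}(u)$. For its inverse, reverse time and take complex conjugates.
\end{proof}

\subsection{Perturbations invisible to coarse potentials}

For real $y\in L^1(0,1)$, let $\Sigma(y)$ be the finite list of the iterated integrals
\[
\int_{0<s_1<\dots<s_k<1}\ \prod_{i\in I}y(s_i)\,ds,\qquad 1\le k\le n,\quad I\subset\{1,\dots,k\}.
\]
The map $\Sigma$ is a continuous polynomial. Let $E=L^1(1/4,3/4)\subset L^1(0,1)$.

\begin{lemma}\label{lem:cloak}
There exist a function $U\in\Dc$ supported in $(0,1)$, with $0\le U\le3/4$ and $U\ge1/4$ on $[1/4,3/4]$, functions $U_1,\dots,U_\kappa\in\Dc$ supported in $(1/4,3/4)$, and a smooth map $\mathbf z$ from a neighborhood of $0$ in $E$ to $\R^\kappa$, such that
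\[
\Sigma\Big(U+y+\sum_i\mathbf z_i(y)U_i\Big)=\Sigma(U),\qquad
\mathbf z(y)=\int\mathbf k\,y\,ds+O(\|y\|_{L^1}^2),
\]
where $\mathbf k$ is a smooth function. These objects depend only on $n$.
\end{lemma}

\begin{proof}
Take $U^0\in\Dc$ supported in $(0,1)$, with $0\le U^0\le1/2$ and $U^0=1/2$ on $[1/4,3/4]$. Let $\kappa$ be the maximal rank of $D\Sigma(U^0+y)|_E$ over $y\in E$. By density it is attained at some $y^0\in\Dc$ supported in $(1/4,3/4)$. Since minors are polynomials, it is attained at $U=U^0+\eta y^0$ for all but finitely many $\eta$. We take $\eta$ small.

Choose $U_1,\dots,U_\kappa$ whose images span $D\Sigma(U)E$, and a linear map $\pi$ with values in $\R^\kappa$ which is injective on this space. The implicit function theorem gives $\mathbf z$, with $\mathbf z(0)=0$, such that the required identity holds after applying $\pi$. Near $U$, the map $\pi D\Sigma|_E$ has rank $\kappa$. By maximality it has the same kernel as $D\Sigma|_E$. Hence $s\mapsto\Sigma(U+sy+\sum_i\mathbf z_i(sy)U_i)$ is constant, which is the identity. Finally, $D\mathbf z(0)$ is a linear function of $D\Sigma(U)$, whose integral kernel is smooth because $U$ is smooth.
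\end{proof}

\begin{lemma}\label{lem:chen}
Let $y,y'$ be supported in $[0,1]$ and bounded by $1$, with $\Sigma(y)=\Sigma(y')$. Set $v(t)=ay((t-t_0)/\tau)$ and $v'(t)=ay'((t-t_0)/\tau)$. Then
\[
\|(S_W(v')-S_W(v))\zeta\|\le CK^{-R}\,\|(1+F^{-1/4}H)^n\zeta\| .
\]
\end{lemma}

\begin{proof}
Iterate $n$ times the equation $\psi(t)=\psi(t_0)-i\int_{t_0}^t(H+vW)\psi\,ds$. At time $t_0+\tau$, the explicit terms depend on $y$ only through $\Sigma(y)$. By~\eqref{eq:energy} with $\mu=F^{1/4}$, the remainder is at most $C(\tau F^{1/4})^n\|(1+F^{-1/4}H)^n\psi(t_0)\|$. Finally $(\tau F^{1/4})^n=CK^{-R}$.
\end{proof}

\subsection{Correction of the low modes}

\begin{lemma}\label{lem:corr}
Let $I=[t_0,t_0+\tau]\subset(-T,0)$, $v(t)=aU((t-t_0)/\tau)$ and $F\le\lambda\le F^2$. Let $\xi\in\Ran P_L$ with $\|\xi\|\le1$, and assume that some $\zeta$ satisfies
\begin{equation}\label{eq:zeta}
\|\xi-\zeta\|\le4r,\qquad\|\zeta-\phi\|\le Ca,\qquad\|(1+F^{-1/4}H)^k\zeta\|\le C_k\quad\text{for all }k.
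\end{equation}
Let $f\in\Ran P_\lambda$ with $\operatorname{Re}\langle\phi,f\rangle=0$ and $\|f\|\le2r$. Then there is a modulated control $v'$ of bandwidth $\lambda$, supported in the interior of $I$, with values in $[0,1]$ and frequencies $|\nu|\le2K^2$, such that
\[
\|S_{W+G}(v')\xi-S_{W+G}(v)\xi-f\|\le K^{-1/30}\|f\|+CK^{-R}.
\]
\end{lemma}

\begin{proof}
We may assume $f\neq0$. Set $\Gamma=L^{d+2}\|f\|$ and $t_1=t_0+\tau/2$.

\emph{Step 1: the potential to be simulated.} Write $e^{-it_1H}f=f_1+if_2$ with $f_1,f_2$ real. Then $f_1\perp\phi$. The operator $B=\int\beta(s)\cos(sH/\lambda)\,ds$ satisfies $B\ge\cos1$ on $\Ran P_\lambda$, and $(1-P_L)(1+H)B=\Oi$ because $L\ge\lambda^2$. By Lemma~\ref{lem:sample} there are real combinations $q_1,q_2$ of the $g_j^2$ such that
\[
P_L(q_1\phi)=-B^{-1}f_2,\qquad P_L(q_2\phi)=-B^{-1}H^{-1}f_1 .
\]
Define
\[
q(t)=\lambda\beta(\lambda(t-t_1))\,q_1+\lambda^2\beta'(\lambda(t-t_1))\,q_2=\sum_jh_j(t)g_j^2 .
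\]
Then $[h_j]_\lambda\le C\Gamma$ and
\begin{equation}\label{eq:lin}
Z(0,q)\phi=e^{it_1H}B\big(-iq_1\phi-H(q_2\phi)\big)=f+\Oi .
\end{equation}

\emph{Step 2: the oscillation.} Fix $\tilde\beta\in\Dc$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Set
\[
p(t)=\frac2N\sum_{j=1}^N\sum_\pm\sqrt{1\mp\theta}\,\Big(\tilde\beta(\lambda(t-t_1))\pm\frac{h_j(t)}\Gamma\Big)\cos\big((\omega_j\pm\delta)t\big),
\qquad\rho=\Big(\frac{N^2\Gamma}{8\epsilon}\Big)^{1/2}.
\]
The function $p$ is supported in the middle half of $I$. Since $L^{3d+2}\le K^{1/200}$,
\begin{equation}\label{eq:rho}
\rho^2\le CK^{1/200}\|f\|/\epsilon,\qquad \rho^2/a^2\le CK^{-1/50}.
\end{equation}
For $z\in\R^\kappa$ let $v_z=v+\sum_iz_iU_i((\cdot-t_0)/\tau)$. For $|s|,|z|\le1$, the control $v_z+sp$ is modulated of bandwidth $\lambda$, with component $v_z$ at $\nu=0$.

In its effective potential on $B_j$, the frequencies $\omega_j\pm\delta$ have denominators $\pm(1\mp\theta)\delta$, and their contributions add up to $8s^2\epsilon N^{-2}\Gamma^{-1}h_jg_j^2$. All the other denominators have modulus at least $K^{3/2}/2$. Hence the effective potential is $s^2\rho^{-2}q+O(\epsilon K^{-1/4})$. By Proposition~\ref{prop:avg}(ii), the function
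\[
\Xi(s,z)=\big(S_{W+G}(v_z+sp)-S_W(v_z+sp)\big)\xi-s^2\rho^{-2}Z(v_z,q)\xi
\]
is $O(\epsilon K^{-1/5})$ for $|s|,|z|\le1$.

By~\eqref{eq:lip}, and since $\rho^{-2}q=O(\epsilon)$, we have $\|\Xi\|_{C^k}\le C_k$ for all $k$. The interpolation inequality $\|\Xi\|_{C^2}\le C\|\Xi\|_{C^0}^{1-2/k}\|\Xi\|_{C^k}^{2/k}$, with $k$ large in terms of $\alpha$, gives $\|\Xi\|_{C^2}\le C\epsilon K^{-1/6}\le r$.

The frequencies of $p$ are odd multiples of $\delta$, so the phase shift $\sigma=\pi/\delta$ changes $s$ into $-s$. By Proposition~\ref{prop:avg}(i), $\Xi$ is even in $s$ up to $\Oi$. Taylor's formula for $\Xi(\rho,0)+\Xi(-\rho,0)$ now yields
\begin{equation}\label{eq:Xi}
\|\Xi(\rho,z)-\Xi(0,0)\|\le Cr(\rho^2+|z|)+\Oi .
\end{equation}
The same parity argument, with the bounds~\eqref{eq:lip} on the first two derivatives, gives
\begin{equation}\label{eq:even}
\|(S_W(v_z+\rho p)-S_W(v))P_L\|\le C(\rho^2+|z|)+\Oi .
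\end{equation}

\emph{Step 3: hiding the oscillation from $W$.} Let $y(s)=\rho a^{-1}p(t_0+\tau s)$. By~\eqref{eq:rho}, $\|y\|_\infty=o(1)$. Take $z=a\,\mathbf z(y)$ and $v'=v_z+\rho p$. Integrating by parts, we get $\int\mathbf k\,y=\Oi$. Hence
\[
|z|\le C\rho^2/a+\Oi .
\]
Since $1/4\le U\le3/4$ where $v$ has been modified, $0\le v'\le a$. By Lemmas~\ref{lem:cloak} and~\ref{lem:chen}, $(S_W(v')-S_W(v))\zeta=O(K^{-R})$. Moreover $(1-P_L)\zeta=\Oi$. Applying~\eqref{eq:even} to $\xi-\zeta$, we obtain
\begin{equation}\label{eq:hidden}
\|(S_W(v')-S_W(v))\xi\|\le Cr\rho^2/a+CK^{-R}.
\end{equation}

\emph{Step 4: conclusion.} We have
\[
(S_{W+G}(v')-S_{W+G}(v))\xi=Z(v_z,q)\xi+\big(\Xi(\rho,z)-\Xi(0,0)\big)+(S_W(v')-S_W(v))\xi .
\]
Both $v_z$ and $\xi-\phi$ are $O(a)$, so $Z(v_z,q)\xi=Z(0,q)\phi+O(a\Gamma)$. By~\eqref{eq:lin}, \eqref{eq:rho}, \eqref{eq:Xi} and~\eqref{eq:hidden}, the distance to $f$ is at most
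\[
C(a\Gamma+r\rho^2/a+K^{-R})\le CK^{1/200}\big(K^{-1/20}+K^{1/20-1/8}\big)\|f\|+CK^{-R}.
\]
For $F$ large, the factor in front of $\|f\|$ is less than $K^{-1/30}$.
\end{proof}

\subsection{The inductive step}

A \emph{level} is a triple $(b,F,\alpha)$, where $b\ge1$ is an integer with $2^{b+1}\le F^{1/4}$. Fix $\chi\in\Dc$ supported in $(-2,-1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-7/4,-5/4]$. The carrier of the level is
\[
\gamma(t)=a\,\chi(2^bt)\sum_{l\in\Z}U(t/\tau-l).
\]
It is supported in $(-2^{1-b},-2^{-b})$. A smooth control $u$ is \emph{admissible} for the level if $0\le u\le1$, $[u]_F\le1$, and $u$ is supported in $(-T,-2^{1-b})$.

The next level is $(b+1,F_+,\alpha_+)$, where $F_+=K^{8\alpha}$ and $\alpha_+$ is either $\alpha$ or $\alpha+1$. The quantities attached to it carry the index $+$. We set
\[
\Omega=2\pi/\tau_+=K^{4\alpha}\in\delta\Z,\qquad\text{and note that}\qquad a_+\le1/\Omega=o(r),\qquad r_+\ge K^{1-R}.
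\]

\begin{proposition}\label{prop:step}
There is $F_*(\alpha,T)$ such that the following holds for every level with $F\ge F_*(\alpha,T)$. Let $W$ be coarse, let $u$ be admissible, and let $\psi$ be a unit vector with $\|(1-P_F)\psi\|\le r_+/10$.
\begin{enumerate}
\item[(i)] We have $\|S_{W+G}(u)\psi-S_W(u)\psi\|\le r/4$.
\item[(ii)] If $\|S_W(u+\gamma)\psi-\phi\|\le r$, there is a control $u_+$, admissible for the next level, such that
\[
\|S_{W+G}(u_++\gamma_+)\psi-\phi\|\le r_+/2,\qquad u_+=u+u(1-u)\cos(\Omega t)\quad\text{for }t\le-2^{1-b}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Replace $\psi$ by $P_F\psi/\|P_F\psi\|$, which moves it by at most $r_+/5=o(r)$. Write $S=S_{W+G}$. A modulated control with frequencies in $\{0,\pm\Omega\}$ has effective potential $O(K^{-2\alpha-2})$. For such a control, Proposition~\ref{prop:avg}(ii) shows that $S$ and $S_W$ differ by $o(r)$ on $\Ran P_L$. This proves~(i).

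For (ii), let
\[
w^0=u+u(1-u)\cos(\Omega t)+\gamma+\gamma_+ .
\]
This control takes values in $[0,1]$. It is modulated of bandwidth $F$: we put $\gamma$ in the component $\nu=0$, and we expand the periodic factor of $\gamma_+$ in Fourier series. By~\eqref{eq:lip}, removing $\gamma_+$ changes $S(w^0)$ by $O(a_+)$. By the preceding remark and Proposition~\ref{prop:avg}(iii),
\[
S(w^0)\psi=S_W(u+\gamma)\psi+o(r),\qquad\text{so}\qquad\|S(w^0)\psi-\phi\|\le2r .
\]

Let $\ell=40R$ and $\lambda_{(i)}=F^{1+i/\ell}$. Choose $\ell$ consecutive periods $I_1,\dots,I_\ell$, of the form $[l\tau,(l+1)\tau]$, on which $\chi(2^bt)=1$. We modify the control on these periods in turn. We shall obtain modulated controls $w^i$ of bandwidth $\lambda_{(i)}$ whose errors $e_i=\|S(w^i)\psi-\phi\|$ satisfy
\begin{equation}\label{eq:contract}
e_i\le K^{-1/40}e_{i-1}+CK^{-R}\le2r .
\end{equation}

Suppose that $w^{i-1}$ is constructed. Split it as $w^<+v+w^>$, where the three terms are supported before, in, and after $I_i$. They are modulated of bandwidth $\lambda_{(i-1)}$, since $U$ vanishes near $0$ and $1$. Set
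\[
\xi=S(w^<)\psi,\qquad\xi'=S(w^>)^{-1}\phi,\qquad e=\xi'-S(v)\xi,
\]
so that $\|e\|=e_{i-1}$. By Proposition~\ref{prop:avg}(iv), the vectors $\xi$, $S(v)\xi=S(w^<+v)\psi$ and $\xi'$ belong to $\Ran P_{\lambda_{(i)}}$ up to $\Oi$.

Let $\tilde\gamma=v+w^>-\gamma_+$, which is the part of $\gamma$ from $I_i$ on, and let $\zeta=S_W(\tilde\gamma)^{-1}\phi$. By~\eqref{eq:lip} and~\eqref{eq:energy}, $\zeta$ satisfies the last two conditions in~\eqref{eq:zeta}. In particular $(1-P_L)\zeta=\Oi$, and the first paragraph of the proof gives $S(v+w^>)\zeta=\phi+o(r)$. On the other hand $\|S(v+w^>)\xi-\phi\|=e_{i-1}\le2r$. Hence $\|P_L\xi-\zeta\|\le4r$.

The vectors $\xi'$ and $S(v)\xi$ have norm one, so $\operatorname{Re}\langle\xi',e\rangle=\|e\|^2/2$. Since $\|\xi'-\phi\|\le Ca$, this gives $|\operatorname{Re}\langle\phi,e\rangle|\le Ca\|e\|$. Apply Lemma~\ref{lem:corr} to $P_L\xi$, with $\lambda=\lambda_{(i)}$ and
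\[
f=P_{\lambda_{(i)}}e-\operatorname{Re}\langle\phi,e\rangle\,\phi ,
\]
and set $w^i=w^<+v'+w^>$. Then
\[
e_i=\|S(v')\xi-\xi'\|\le(K^{-1/30}+Ca)\,e_{i-1}+CK^{-R},
\]
which proves~\eqref{eq:contract}.

After $\ell$ steps, $e_\ell\le CK^{-R}\le r_+/4$. For the original $\psi$ the error is at most $r_+/4+r_+/5$. The control $u_+=w^\ell-\gamma_+$ takes values in $[0,1]$, has the required support, and satisfies $[u_+]_\Omega\le C$. As $F_+=\Omega^2$, it follows that $[u_+]_{F_+}\le1$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Non-resonance condition}

To start the iteration we need approximate controllability, which we obtain around the value $u=1/2$. Let $\mu_1<\mu_2\le\cdots$ be the eigenvalues of $H'=H+W/2$, and let $(\varphi_j)$ be a corresponding real orthonormal basis. We call $W$ \emph{non-resonant} if, for every $j\ge2$,
\[
\langle\varphi_j,W\varphi_1\rangle\neq0\qquad\text{and}\qquad\mu_k-\mu_l\ne\mu_j-\mu_1\quad\text{for all }(k,l)\ne(j,1).
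\]
The pairs $(1,j)$ then form a non-resonant connectedness chain in the sense of~\cite{BCCS}. Such conditions are known to be generic on Euclidean domains~\cite{MS}. We need a version in which the perturbation stays in a bounded subset of $C_0^\infty$ fixed in advance.

Fix a sequence $(Y_i)$ with dense span in $C_0^\infty$ and with $\|Y_i\|_{C^i}\le1$. For real $s\in\ell^1$ let $Y_s=\sum_is_iY_i$.

\begin{lemma}\label{lem:gen}
For every $W_*\in C^1_0$, the set of $s$ such that $W_*+Y_s$ is non-resonant is dense in $\ell^1$.
\end{lemma}

\begin{proof}
By first-order perturbation theory, every multiple eigenvalue is split by some $Y_i$. Hence, as in~\cite{Alb}, any finite number of eigenvalues are simple for $s$ in an open dense set. Near such a point, the functions
\[
\mu_1+\mu_k-\mu_j-\mu_l\qquad\text{and}\qquad\langle\varphi_j,H\varphi_1\rangle=-\tfrac12\langle\varphi_j,W\varphi_1\rangle,\qquad j,l\ge2,
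\]
are analytic in the potential for the uniform norm. By Baire's theorem it suffices to show that none of them vanishes on an open set of values of $s$. If one did, then by density it would vanish for $H'+th$, for every $h\in C_0^\infty$ and all small $t$.

Consider the first function, and take $h\le0$. The relation persists for all $t$ along the analytic branches of eigenvalues. These branches are nonincreasing, and the first one remains the lowest because the lowest eigenvalue is always simple. Hence
\[
2\mu_2(H'+h)-\mu_1(H'+h)\le\mu_k(H').
\]
Choose a test function $h_0\le0$ on $\R^d$ such that $-\Delta+h_0$ has exactly one negative eigenvalue $-E_0$. Take $h=\varrho^{-2}h_0(x/\varrho)$ in normal coordinates at an interior point. As $\varrho\to0$, scaling and the min-max principle give $\varrho^2\mu_1\to-E_0$ and $\varrho^2\mu_2\to0$. This contradicts the last inequality.

Consider the second function. Take $h=\Lambda c\cos(\Lambda\vartheta)$ with $\Lambda\to\infty$, where $c$ is a test function supported in a small interior ball and $\vartheta$ is smooth with $|\nabla\vartheta|=1$ on that ball. Let $\mathsf R_i$ be the reduced resolvent of $H'$ at $\mu_i$. The derivatives in $t$ at $t=0$ are
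\[
\dot\mu_i=\int h\varphi_i^2\to0,\qquad\dot\varphi_i=-\mathsf R_i(h\varphi_i),\qquad
\ddot\varphi_i=-2\mathsf R_i\big((h-\dot\mu_i)\dot\varphi_i\big)-\|\dot\varphi_i\|^2\varphi_i .
\]
The difference $(H'-\mu_i)(c\cos(\Lambda\vartheta)\varphi_i)-\Lambda h\varphi_i$ tends weakly to $0$ in the Sobolev space of order $-1$, from which $\mathsf R_i$ is compact into $L^2$. Hence $\Lambda\dot\varphi_i+c\cos(\Lambda\vartheta)\varphi_i\to0$ in $L^2$. It follows that
\[
\ddot\varphi_i\to\mathsf R_i(c^2\varphi_i),\qquad
2\langle\dot\varphi_j,H\dot\varphi_1\rangle=-2\langle\dot\varphi_j,h\varphi_1\rangle+o(1)\to\int c^2\varphi_j\varphi_1 .
\]
So the second derivative of $\langle\varphi_j,H\varphi_1\rangle$ in the direction $h$ tends to its first derivative in the direction $-c^2$, plus $\int c^2\varphi_j\varphi_1$. Both derivatives vanish. Hence $\int c^2\varphi_j\varphi_1=0$ for all such $c$, which is impossible.
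\end{proof}

\subsection{Construction of the potential}

Let $W^\circ\in C_0^\infty$ and $m\ge1$. For both theorems it suffices to construct a suitable $W$ arbitrarily close to $W^\circ$ in $C^m$. We apply Section~\ref{sec:bil} with
\[
\mathsf w_k=\|W^\circ\|_{C^k}+\sup_i\|Y_i\|_{C^k}+\mathsf g_k .
\]
We define levels $(b,F_b,\alpha_b)$, $b\ge1$, and give the index $b$ to the quantities attached to them. We take $\alpha_1=m+1$, a large even integer $F_1$, and $F_{b+1}=K_b^{8\alpha_b}$.

\emph{For Theorem~\ref{thm:sob}}, we take $\alpha_b=\alpha_1$ for all $b$, and $F_1\ge F_*(\alpha_1,2)$. We let $\Kc$ be the set of unit vectors in $\Hc^{n(\alpha_1)}$.

\emph{For Theorem~\ref{thm:smooth}}, condition (a) and a diagonal argument give a sequence $(\mathsf b_k)$ such that each $\psi\in\Kc$ satisfies $\|\psi\|_k\le\mathsf b_k$ for all large $k$. We enlarge $\Kc$ to the set of all unit vectors with this property. Let
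\[
\bar F(\alpha)=\max\{F_*(\alpha,\alpha),\ \mathsf m_{n(\alpha)}^2\mathsf b_{n(\alpha)}\}.
\]
We take $F_1\ge\bar F(\alpha_1)$. We set $\alpha_{b+1}=\alpha_b+1$ if $F_{b+1}\ge\bar F(\alpha_b+1)$, and $\alpha_{b+1}=\alpha_b$ otherwise. Then $\alpha_b\to\infty$ and $F_b\ge\bar F(\alpha_b)$ for all $b$.

In both cases $\Kc$ is invariant under complex conjugation, and the following properties hold.
\begin{enumerate}
\item[(P1)] Proposition~\ref{prop:step} applies at every level with $T=2$, and at all sufficiently high levels with any given $T$.
\item[(P2)] For all $\psi_0\in\Kc$ and $C>0$, $(CF_b^{-3/4})^{n_b}\,\mathsf m_{n_b}^2\|\psi_0\|_{n_b}\to0$ as $b\to\infty$.
\end{enumerate}
From now on we set
\[
W_b=W^\circ+Y_s+\sum_{1\le c\le b}G_c\quad(b\ge0),\qquad W=\lim_{b\to\infty}W_b ,
\]
where $s$ is in the unit ball of $\ell^1$. By~\eqref{eq:G}, the limit exists in $C_0^m$, and in $C_0^\infty$ when $\alpha_b\to\infty$. Moreover $W_{b-1}$ is coarse for the level $b$, because $K_c\le F_b^{1/8}$ for $c<b$. The layers $G_c$ do not depend on $s$. By Lemma~\ref{lem:gen} we can choose $s$ arbitrarily small so that $W$ is non-resonant. For $F_1$ large and $s$ small, $\|W-W^\circ\|_{C^m}$ is as small as we wish.

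\subsection{Approximate controllability}

Let $\xi_*=S_{W_0}(\gamma_1)^{-1}\phi$, and define
\[
\mathcal O=\big\{\psi:\ \|\psi\|=1,\ \ \|\psi-\xi_*\|<r_1,\ \ \|(1-P_{F_b})\psi\|<r_{b+1}/10\ \text{ for all }b\ge1\big\}.
\]
By~\eqref{eq:energy}, $(1-P_{F_1})\xi_*=O(K_1^{-\infty})$, uniformly in $s$. So, for $F_1$ large, $\mathcal O$ contains the vector $\xi=P_{F_1}\xi_*/\|P_{F_1}\xi_*\|$.

\begin{lemma}\label{lem:approx}
For every $\psi_0\in\Kc$ there exist $T\ge2$ and $u^0\in\Dc$, supported in $(-T,-1)$, with $0\le u^0\le1$ and $\Upsilon^{u^0}_{0,-T}\psi_0\in\mathcal O$.
\end{lemma}

\begin{proof}
Call a set of unit vectors \emph{tame} if, for some $C$, all its elements satisfy $\|\psi\|_k\le C^k\mathsf m_k^2\|\psi_0\|_k$ for all $k\ge1$. Since $F_b^{-n_b/4}\le r_{b+1}$, property (P2) gives, uniformly on a tame set,
\begin{equation}\label{eq:tail}
\|(1-P_{F_b})\psi\|\le F_b^{-n_b}\|\psi\|_{n_b}=o(r_{b+1}).
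\end{equation}
Thus all but finitely many of the conditions defining $\mathcal O$ hold on the whole set. Consequently, \emph{a tame sequence which converges in $\Hc$ to a point of $\mathcal O$ eventually lies in $\mathcal O$.}

\emph{Resonant pulses.} For $j\ge2$ and $c\in\mathbf C$, add to the constant control $1/2$ the pulse
\[
v_\eta(t)=2\eta\,\beta(\eta(t-t_0))\operatorname{Re}\big(ce^{-i(\mu_j-\mu_1)t}\big).
\]
As $\eta\to0$, its propagator in the interaction picture of $H'$ converges strongly, uniformly in $t_0$, to $e^{-iB}$, where
\[
B=\langle\varphi_j,W\varphi_1\rangle\big(c\,\langle\varphi_1,\cdot\rangle\varphi_j+\bar c\,\langle\varphi_j,\cdot\rangle\varphi_1\big).
\]
This is the usual averaging argument (compare~\cite{Cha}), which we recall. Let $X(t)=v_\eta(t)e^{itH'}We^{-itH'}-\eta\beta(\eta(t-t_0))B$. By non-resonance, each matrix entry of $X$ is purely oscillatory. By dominated convergence, $\sup_t\|\int_{-\infty}^tX\varphi_l\|\to0$ for every $l$. Since $\int\|X\|$ is bounded, the same holds with $\varphi_l$ replaced by a trajectory of the averaged equation. Duhamel's formula and an integration by parts give the claim.

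For $2\le j\le l$, the operators $e^{-iB}$ generate the special unitary group of $\operatorname{span}(\varphi_1,\dots,\varphi_l)$, and they fix the orthogonal complement. Let $\Pi_l$ be the projection on this span.

\emph{The transfer.} Fix a monotone ramp from $u=0$ to $u=1/2$ with derivative in $\Dc$, and let $A_\uparrow$ be its propagator. Let $A_\downarrow$ be the propagator of the reversed ramp followed by two units of free evolution. Put $x=A_\uparrow\psi_0$ and $y=A_\downarrow^{-1}\xi$. For large $l$ there is a finite product $Q_l$ of operators $e^{-iB}$ such that
\[
Q_lx=\frac{\|\Pi_lx\|}{\|\Pi_ly\|}\,\Pi_ly+(1-\Pi_l)x .
\]
The sequence $A_\downarrow Q_lx$ converges to $\xi$. It is tame by Lemma~\ref{lem:time}, because $\Pi_l$ commutes with $H'$ and $\xi\in\Ran P_{F_1}$. Fix $l$ such that $A_\downarrow Q_lx\in\mathcal O$.

Now apply the upward ramp, the pulses corresponding to $Q_l$, a waiting time at $u=1/2$, the downward ramp, and the free evolution. Since $H'$ has pure point spectrum, the waiting time can be chosen so that the evolution under $H'$ during the whole plateau tends strongly to the identity as $\eta\to0$. The final states then converge to $A_\downarrow Q_lx$. For small $\eta$ these controls take values in $[0,1]$. They satisfy the hypothesis of Lemma~\ref{lem:time} with $\lambda$ independent of $\eta$ and of the waiting time. Hence the final states form a tame set, and they lie in $\mathcal O$ for small $\eta$. It remains to translate time so that the final time is $0$.
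\end{proof}

\subsection{Bang-bang limit}

\begin{proof}[Proof of Theorems~\ref{thm:smooth} and~\ref{thm:sob}]
Let $\psi_0\in\Kc$, and take $T$ and $u^0$ from Lemma~\ref{lem:approx}. Set $\tilde\psi_0=e^{-iTH}\psi_0$ and $\psi=S_W(u^0)\tilde\psi_0\in\mathcal O$.

\emph{The first levels.} Start from $u_1=0$ and apply Proposition~\ref{prop:step}(ii) repeatedly to $\psi$, on the time interval $(-2,0)$. This is possible by (P1) and the definition of $\mathcal O$. We obtain controls $u_b$, admissible for the level $b$ and vanishing for $t\le-1$, such that
\[
\|S_{W_{b-1}}(u_b+\gamma_b)\psi-\phi\|\le r_b/2,\qquad b\ge2 .
\]

\emph{Including the initial segment.} Choose $b_0\ge2$ such that, for all $b\ge b_0$, Proposition~\ref{prop:step} applies with the time $T$, $[u^0]_{F_b}\le1$, and $\|(1-P_{F_b})\tilde\psi_0\|\le r_{b+1}/10$. This is possible by (P1) and~\eqref{eq:tail}. Part (i) of that proposition gives
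\[
\|S_{W_{b_0-1}}(u^0)\tilde\psi_0-\psi\|\le\sum_{b\ge b_0}r_b/4\le r_{b_0}/2 .
\]
Hence $v_{b_0}=u^0+u_{b_0}$ satisfies the hypotheses of part (ii) for the state $\tilde\psi_0$. Iterating, we obtain admissible controls $v_b$, $b\ge b_0$, such that
\begin{equation}\label{eq:final}
\|S_{W_{b-1}}(v_b+\gamma_b)\tilde\psi_0-\phi\|\le r_b,\qquad\|v_{b+1}-v_b-y_b\|_{L^2}\le2^{-b/2},
\end{equation}
where $y_b=v_b(1-v_b)\cos(\Omega_bt)$.

\emph{Convergence.} For $c<b$, the derivative of $y_cv_b(1-v_b)$ is $O(F_b)$. An integration by parts gives
\[
|\langle y_c,y_b\rangle_{L^2}|\le CTF_b/\Omega_b\le CT2^{-b}.
\]
By~\eqref{eq:final}, the partial sums of $\sum y_b$ are bounded in $L^2$. By this almost orthogonality, $\sum\|y_b\|_{L^2}^2<\infty$ and the series converges in $L^2$. So $v_b$ converges in $L^2(-T,0)$ to some $v$. Another integration by parts gives $\|y_b\|_{L^2}^2=\frac12\|v_b(1-v_b)\|_{L^2}^2+o(1)$. Therefore $v(1-v)=0$ almost everywhere.

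By~\eqref{eq:lip} we can pass to the limit in~\eqref{eq:final}. We get $S_W(v)\tilde\psi_0=\phi$, that is, $\Upsilon^v_{0,-T}\psi_0=\phi$. Thus every state of $\Kc$ is steered exactly to $\phi$ by a control with values in $\{0,1\}$.

\emph{Conclusion.} Let $\psi_1\in\Kc$. Steer $\overline{\psi_1}$ to $\phi$, then reverse time and take complex conjugates. This gives a control steering $\phi$ to $\psi_1$. Concatenate the two transfers, with an interval where $u=0$ between them, during which the state remains $\phi$. Returning from $H$ to $H(0)=H+\lambda_1$ multiplies the final state by $e^{-i\lambda_1T'}$, where $T'$ is the total time. We choose the length of the middle interval so that this factor equals $1$.
\end{proof}

\section{Systems with a polarizability term}\label{sec:pol}

On $M$, which may for instance be a smooth bounded domain of $\R^3$, the sphere $S^2$ or the group $SO(3)$, consider
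\begin{equation}\label{eq:pol}
i\partial_t\psi=(-\Delta+V)\psi+u(t)Q_1\psi+u(t)^2Q_2\psi .
\end{equation}
Exact controllability in projections for generic bounded $Q_1,Q_2$ is the application given in~\cite{BCC}.

\begin{corollary}
Let $V\in C^\infty(M,\R)$, $Q_2\in C_0^\infty$ and $\bar u\in\R\setminus\{0\}$. For every $Q_1$ in a dense subset of $C_0^\infty$, any two normalized finite combinations of eigenfunctions of $-\Delta+V$ are joined in finite time by a solution of~\eqref{eq:pol} whose control is measurable with values in $\{0,\bar u\}$. The same holds with the roles of $Q_1$ and $Q_2$ exchanged.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:smooth} with $W=\bar uQ_1+\bar u^2Q_2$.
\end{proof}

The amplitude $\bar u$ may be arbitrarily small, and no assumption is made on the multiplicities or the resonances of $-\Delta+V$.

\section{Conclusions and perspectives}

For a dense set of smooth coupling potentials, one on--off control achieves exact transfers in finite time in any dimension. When the potential may be chosen in $C_0^\infty$, compactness is the only restriction on the set of smooth states that can be controlled.

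The result has limits. The potentials form a dense set, and we do not claim that they are generic. Nothing is proved for a prescribed physical potential, such as the exact dipole coupling. When $M$ has a boundary, the smooth potentials vanish there to infinite order. The control time depends on the states and is not estimated, and we have not tried to optimize the exponent in Theorem~\ref{thm:sob}.

It would be interesting to know whether the potential can be taken real analytic on a general analytic manifold. The layers would then be exponentially small, and the order of the iterated integrals in Lemma~\ref{lem:cloak} would have to grow quantitatively with the frequency. Another question is whether the switching times can be made to accumulate at a single instant.

\end{document}
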